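\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\Var}{\mathop{\mathbf{Var}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\mun}{\mu^{\otimes n}}
\newcommand{\vol}{\mathrm{Vol}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calH}{\mathcal{H}}
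\newcommand{\calE}{\mathcal{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}

\title{Detecting Low-Degree Truncation with Hidden Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how hard it is to notice that data has been truncated when the truncation rule also depends on variables that are never recorded. A point $x$ is drawn from a known product distribution over $\R^n$, hidden variables $z$ are drawn independently of $x$, and $x$ is reported only if $p(x,z)\ge0$. Here $p$ is an unknown polynomial of constant degree $d$.

Without hidden variables, De, Li, Nadimpalli and Servedio showed that the sample complexity of detection is $\Theta(n^{d/2})$. We show that with hidden variables the exponent is $d-1$, for every $d\ge2$:
\begin{itemize}
\item For any hypercontractive i.i.d.\ background distribution, $O(n^{d-1})$ samples detect every such truncation that keeps a constant fraction of the data and moves the distribution by a constant in total variation. The number and the distribution of the hidden variables are unrestricted. The test is not computationally efficient.
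\item For the uniform distribution over $\bits^n$, $\Omega(n^{d-1})$ samples are necessary, even when the only hidden variable is one uniform bit.
\end{itemize}
Hidden variables also have a computational cost. Assuming that learning parity with noise is hard, no algorithm detects such truncations at distance $\eps$ in time $\mathrm{poly}(n,1/\eps)$, already for $d=2$ and $O(\log n)$ hidden bits.
\end{abstract}

\section{Introduction}

The rule that decides whether an observation enters a data set often uses information that the data set does not contain. Wages are recorded only for people who take a job, and that decision depends on preferences which no survey measures. This phenomenon is called \emph{selection on unobservables} in econometrics \cite{Hec79} and \emph{hidden truncation} in statistics \cite{AB00}. In its simplest form, a normal vector is truncated by a halfspace and one coordinate is then erased, which produces the skew-normal distributions \cite{Azz85}.

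\medskip
\noindent\textbf{Prior Work: Truncation on Observed Variables.}
De, Li, Nadimpalli and Servedio \cite{DLNS24} studied the task of deciding whether a known distribution $\mun$ has been conditioned on an event $p(x)\ge0$, for an unknown polynomial $p$ of degree $d$. The indicator of such an event is a \emph{polynomial threshold function} (PTF). Although degree-$d$ PTFs have $\Theta(n^d)$ parameters, they gave an efficient $O(n^{d/2})$-sample test for hypercontractive $\mu$, together with a matching lower bound on the Boolean cube. Their test works because a degree-$d$ PTF must disturb the moments of degree at most $d$.

\medskip
\noindent\textbf{This Work: Truncation on Hidden Variables.}
What happens if some columns of the truncated data set are deleted? We let the rule be $p(x,z)\ge0$, where $p$ has total degree at most $d$, the variables $z$ are independent of $x$ before truncation, and only $x$ is observed. A point $x$ now survives with probability
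\[
g(x)=\Pr_z[p(x,z)\ge0].
\]
We call the result a \emph{degree-$d$ hidden truncation} and call $\E[g(x)]$ its \emph{volume}. The function $g$ is an average of many PTFs, and their effects on the low-degree moments can cancel. It is therefore unclear whether any saving over $n^d$ samples remains.

\subsection{Our Results}

Throughout, $d$ is a constant, $\tau$ is a lower bound on the volume, and $\eps$ is a lower bound on the total variation distance between the observed distribution and the background. Two simple facts, proved in Appendix~\ref{app}, frame the problem.

\begin{observation}\label{obs:vc}
For any known background distribution over $\R^n$, $O(n^d/(\tau^2\eps^4))$ samples suffice to detect degree-$d$ hidden truncation.
\end{observation}

\begin{observation}\label{obs:vol}
Let $\tau=2^{-j}$ with $1\le j\le n$. If the hidden variables may have any distribution, then detecting degree-$2$ hidden truncation of the uniform distribution over $\bits^n$ requires $\Omega(\tau^{-1/2})$ samples, even for $\eps=1/2$.
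\end{observation}

A polynomial dependence on $1/\tau$ is thus unavoidable. For constant $\tau$ and $\eps$, Observation~\ref{obs:vc} and the lower bound of \cite{DLNS24} place the exponent of $n$ between $d/2$ and $d$. Our main result is that it equals $d-1$ for all $d\ge2$.

\medskip
\noindent\textbf{An Algorithm.} Our upper bound covers the background distributions considered in \cite{DLNS24}, which include Gaussians and all fixed finitely supported marginals.

\begin{theorem}[Detecting hidden truncation, informal]\label{thm:ub-inf}
Fix $d\ge2$ and a hypercontractive $\mu$. There is a computationally inefficient test that uses $O(n^{d-1})/(\tau\eps)^{O(d)}$ samples and distinguishes $\mun$ from every degree-$d$ hidden truncation with volume at least $\tau$ and distance at least $\eps$. The test needs no information about the number or the distribution of the hidden variables.
\end{theorem}

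\noindent\textbf{A Matching Lower Bound.} One hidden bit already forces the same exponent.

\begin{theorem}[Lower bound with one hidden bit, informal]\label{thm:lb-inf}
Fix $d\ge2$. Distinguishing the uniform distribution over $\bits^n$ from its degree-$d$ hidden truncations requires $\Omega(n^{d-1})$ samples. This holds even with a single uniform hidden bit, $\tau=0.7$ and $\eps=0.16$.
\end{theorem}

If the hidden bit of our hard instances were revealed, the test of \cite{DLNS24} would detect them with $O(n^{d/2})$ samples. So for large $d$, deleting one column nearly squares the sample complexity. Deleting any number of further columns does not change the exponent.

\medskip
\noindent\textbf{A Computational Barrier.} At $d=2$ the exponents $d/2$ and $d-1$ agree, but the two problems differ in running time. The test of \cite{DLNS24} takes time $\mathrm{poly}(n,1/\eps)$.

\begin{theorem}[Hardness, informal]\label{thm:lpn-inf}
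Unless noisy parities can be distinguished from random labels in polynomial time, there is no $\mathrm{poly}(n,1/\eps)$-time test for degree-$2$ hidden truncation of the uniform distribution over $\bits^n$. This holds even with $O(\log n)$ uniform hidden bits and $\tau=1/2$.
\end{theorem}

Neither effect occurs for $d=1$, where $O(\sqrt n/(\tau\eps^2))$ samples and polynomial time suffice (Remark~\ref{rem:d1}).

\subsection{Techniques}

\subsubsection{Overview of Theorem~\ref{thm:ub-inf}}

A monomial of degree $d$ in $x$ has no room for a hidden variable. Hence $p(x,z)=a(x)+r_z(x)$, where $\deg r_z\le d-1$ and the top-degree part $a$ is shared by all $z$. The polynomial $a$ has about $n^d$ coefficients, so we cannot afford to search for it.

We prove a dichotomy instead. If $g$ has noticeable Fourier weight at level $d$, then the kernel statistic of \cite{DLNS24} detects this with $O(n^{d/2})$ samples. Otherwise, $g$ is close to one of only $\exp(O(n^{d-1}))$ functions, and we can test against all of them.

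The second case rests on convexity. The level-$d$ part of $g$ is a subgradient of the convex function $a\mapsto\E[\max\{a+r_z,0\}]$. When it is small, $a$ is nearly stationary, so the lower-order terms $r_z$ essentially determine $g$. By sampling, a constant number of values of $z$ are enough, and each contributes $O(n^{d-1})$ parameters.

Making this quantitative requires anti-concentration of $a+r_z$, which can fail for discrete $\mu$. We show that a constant number of coordinates can be set aside so that $a+r$ is anti-concentrated at the scale of what remains of $a$, simultaneously for all lower-degree $r$. The terms that were set aside also have only $O(n^{d-1})$ parameters.

\subsubsection{Overview of Theorem~\ref{thm:lb-inf}}

We take $p(x,z)=\theta+z\,q(x)$, where $z$ is a uniform bit and $q$ is a Gaussian random polynomial of degree $d-1$ with $N=\Theta(n^{d-1})$ coefficients. Averaging over $z$ erases the sign of $q$, and $g$ records only whether $|q(x)|\le\theta$.

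The lower bound of \cite{DLNS24} shows that the values of such a polynomial at about $\sqrt N$ random points look independent. We need the labels $\one\{|q(x)|\le\theta\}$ to look independent at $\Omega(N)$ points, long after the signed values have stopped doing so. This reduces to bounding $\E[e^{mK}]$ for $m=\Omega(N)$, where $K$ is the correlation between the labels given by two independent polynomials.

Ordinary Gaussian concentration works at scale $N^{-1/2}$, and we need scale $N^{-1}$. Moreover, $K$ is a discontinuous function of the coefficients. We replace $K$ by a smooth function $\wt K$ that obeys a quadratic Taylor bound around typical points. The Gaussian transportation inequality then controls $\E[e^{m\wt K}]$ through the mean square gradient of $\wt K$. This is $O(N^{-2})$ because the label is an even function of $q$.

\subsection{Related Work}

Truncation detection has been studied for convex sets and mixtures of symmetric convex sets \cite{DNS23}, for juntas \cite{HN23}, and for PTFs \cite{DLNS24}. Lee, Mehrotra and Zampetakis \cite{LMZ25} handle further classes of sets and non-product backgrounds. V\'ari-Kakas and Wiedmer \cite{VW26} estimate a Gaussian under PTF truncation in polynomial time. In these works the truncation sets live in the space of observed variables. We know of no earlier bounds for detecting PTF truncation with hidden variables.

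The results closest to our lower bound are the $\Omega(n)$ bounds for truncating a Gaussian by a slab, in the full version of \cite{DNS23} and in \cite[Appendix~A]{CFHPS26}. There $q$ is linear and rotation invariance is available. We treat every constant degree, on the cube. The passage from labelled to truncated samples is the ``shadow sample'' device of \cite{DNS23,DLNS24}. Using a Hessian bound to improve the scale of concentration is the idea of second-order concentration \cite{BCG17}.

Our covering argument adapts the proof of Chow's theorem \cite{Cho61}. Diakonikolas and Kane \cite{DK19} proved a robust degree-$d$ version of that theorem on the cube, with Ackermann-type bounds. It recovers a single PTF from all of its coefficients up to level $d$, whereas we treat averages of PTFs and use level $d$ alone. Our anti-concentration lemma is a block version of results of Razborov and Viola \cite{RV13} and Meka, Nguyen and Vu \cite{MNV16}, which assume many disjoint monomials with large coefficients. Theorem~\ref{thm:lpn-inf} follows the familiar pattern of extracting a noisy parity from a symmetric function \cite{KKMS08}.

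Our lower bound, like that of \cite{DLNS24}, is proved only for the cube, and we have not optimized the dependence on $\tau$ and $\eps$. We also leave open whether $O(n^{d-1})$ samples suffice for a polynomial-time test when just one bit is hidden.

\section{Preliminaries}

Inner products and norms of functions on $\R^n$ are taken with respect to $\mun$. We write $|\cdot|$ for the Euclidean norm of a vector, and $\calU$ for the uniform distribution over $\bits^n$. Asymptotic notation may hide dependence on $d$ and $\mu$.

\subsection{Hypercontractive Product Spaces}

We call a distribution $\mu$ on $\R$ \emph{hypercontractive} if it has finite moments and there is a constant $C_\mu$ such that $\|p\|_4\le C_\mu^{\deg p}\|p\|_2$ for all polynomials $p$, in any number of variables. This is implied by the definition in \cite{DLNS24}. The Paley--Zygmund inequality applied to $p^2$ shows that whenever $\deg p\le d$ and $\|p\|_2>0$,
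\begin{equation}\label{eq:pz}
\Pr\big[|p|>\|p\|_2/2\big]\ge c_0:=\tfrac9{16}C_\mu^{-4d}.
\end{equation}

Let $\chi_0=1,\chi_1,\dots$ be the orthonormal polynomials of $\mu$, and put $\chi_\alpha(x)=\prod_i\chi_{\alpha_i}(x_i)$ and $|\alpha|=\sum_i\alpha_i$. On the support of $\mun$, the $\chi_\alpha$ with $|\alpha|\le d$ span the polynomials of degree at most $d$. \emph{Level $d$} is the span of those with $|\alpha|=d$, and $\W^{=d}[g]=\sum_{|\alpha|=d}\ip{g,\chi_\alpha}^2$. See \cite{OD14} for background.

\subsection{Selection Functions}

\begin{definition}
A \emph{degree-$d$ selection function} is a function $g(x)=\Pr_{z\sim\nu}[p(x,z)\ge0]$, where $\nu$ is any distribution on some $\R^h$ and $p$ is a polynomial on $\R^{n+h}$ of total degree at most $d$. We write $\vol(g)=\E[g]$. When this is positive, $\mun|_g$ is the distribution with density $g/\vol(g)$ relative to $\mun$.
\end{definition}

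We will use the identity
\begin{equation}\label{eq:tv}
\|g-\vol(g)\|_1=2\,\vol(g)\,\dtv(\mun,\mun|_g).
\end{equation}
The monomials of degree $d$ in $x$ have coefficients that do not involve $z$, so we can write
\begin{equation}\label{eq:split}
p(x,z)=a(x)+r_z(x),\qquad a\text{ in level }d,\quad\deg r_z\le d-1 .
\end{equation}

\section{An $O(n^{d-1})$-Sample Algorithm}

\begin{theorem}\label{thm:ub}
Fix $d\ge1$ and a hypercontractive $\mu$, and let $\tau,\eps\in(0,1)$. The test below draws
\[
O\left(\frac{n^{d/2}+n^{d-1}}{(\tau\eps)^{6d+5}}\right)
\]
samples from $\calD$ and has the following guarantees, each with probability at least $9/10$.
\begin{enumerate}
\item If $\calD=\mun$, it outputs ``un-truncated.''
\item If $\calD=\mun|_g$ for a degree-$d$ selection function $g$ with $\vol(g)\ge\tau$, and $\dtv(\mun,\calD)\ge\eps$, it outputs ``truncated.''
\end{enumerate}
\end{theorem}

\begin{center}
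\fbox{\parbox{0.93\textwidth}{
\textsc{Hidden-Distinguisher}. Set $\delta=\tau\eps/100$, and take $\gamma$ and $\calH$ from Proposition~\ref{prop:cover}. Let $\Phi(x)=(\chi_\alpha(x))_{|\alpha|=d}$.
\begin{enumerate}
\item Draw two sets of $T=\Theta(n^{d/2}/(\tau\gamma^2))$ samples. Let $M$ be the inner product of the averages of $\Phi$ over the two sets. If $M\ge\gamma^2/2$, output ``truncated.''
\item Draw $\Theta(\log(2|\calH|)/\eps^2)$ new samples. For $f\in\calH$ let $A_f=\{x:f(x)>\E[f]\}$. If some $A_f$ has empirical frequency at least $\mun(A_f)+\eps/3$, output ``truncated.''
\item Otherwise output ``un-truncated.''
\end{enumerate}}}
\end{center}

\subsection{Useful Preliminaries}

We need two known results.

\begin{fact}[Kane \cite{Kan14}]\label{fact:kane}
A degree-$d$ PTF $f$ on $\bits^L$, $L\ge2$, has average sensitivity
\[
\sum_{j=1}^L\Pr_y[f(y)\ne f(y^{\oplus j})]\le\sqrt L\,(\log L)^{O_d(1)}\,O_d(1)=O(L^{2/3}).
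\]
\end{fact}

\begin{fact}[Pseudo-dimension bound \cite{Hau92}]\label{fact:net}
Let $U$ be a vector space of functions on a probability space, of dimension at most $Q$. Let $\psi:\R\to[-B,B]$ be nondecreasing and let $0<\gamma\le B/2$. Then $\{\psi\circ s:s\in U\}$ has a $\gamma$-net in $L^1$ of size $(B/\gamma)^{O(Q)}$.
\end{fact}

For $a=\sum_{|\alpha|=d}a_\alpha\chi_\alpha$ and $J\subseteq[n]$, let $a^J$ be the sum of the terms with $\supp(\alpha)\cap J=\emptyset$.

\begin{lemma}[Anti-concentration from the top level]\label{lem:anti}
For every $\delta\in(0,1/2]$ there are $D=O(\delta^{-3d})$ and $\eta=\Omega(\delta^{3d/2})$, with $\eta\le1$, such that the following holds. For every $a$ in level $d$ there is a set $J$ with $|J|\le D$ such that either $a^J=0$, or
\[
\Pr\big[|a+r|\le\eta\|a^J\|_2\big]\le\delta\qquad\text{for every $r$ of degree at most }d-1.
\]
\end{lemma}

\begin{proof}
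Let $L\ge2$ be an integer to be chosen, and let $D=8d^2L^d$. Choose $J$ to minimize $\sigma:=\|a^J\|_2$ subject to $|J|\le D$. We may assume $\sigma>0$.

\medskip\noindent\textbf{Step 1: Spreading the weight.}
Let $\Delta=d\sigma^2/D$. Choose weights $0\le w_\alpha\le a_\alpha^2$ with the largest possible sum $W$, subject to
\[
\sum_{\alpha:\,i\in\supp(\alpha)}w_\alpha\le\Delta\qquad\text{for all }i\in[n].
\]
Let $J'$ be the set of $i$ whose constraint is tight. Then $|J'|\Delta\le dW$. By maximality, $w_\alpha=a_\alpha^2$ whenever $\supp(\alpha)$ avoids $J'$. If $W<\sigma^2$, we would get $|J'|<D$ and $\|a^{J'}\|_2^2\le W<\sigma^2$, contradicting the choice of $J$. Hence $W\ge\sigma^2$.

\medskip\noindent\textbf{Step 2: Finding many heavy blocks.}
Assign each coordinate independently and uniformly to one of $L$ blocks $B_1,\dots,B_L$. Let $X_j=\sum_\alpha w_\alpha\one\{\supp(\alpha)\subseteq B_j\}$, so that $\E[X_j]\ge\sigma^2L^{-d}$. Terms with disjoint supports are independent, and the terms whose supports meet a given support have total weight at most $d\Delta$. Thus $\Var[X_j]\le d\Delta\E[X_j]$. By Chebyshev's inequality,
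\[
\Pr\big[X_j<\E[X_j]/2\big]\le4d\Delta L^d/\sigma^2=1/2.
\]
Fix a partition in which at least $L/2$ blocks are \emph{heavy}, meaning that $X_j\ge\sigma^2L^{-d}/2$.

\medskip\noindent\textbf{Step 3: Resampling a block.}
Let $p=a+r$, $t=\sigma L^{-d/2}/3$ and $A=\{x:|p(x)|\le t\}$. Fix a heavy block $B_j$ and any values of the other coordinates. Since $\deg p\le d$, this restriction does not change the coefficients $a_\alpha$ with $\supp(\alpha)\subseteq B_j$. The restricted polynomial therefore has $2$-norm at least $\sqrt{X_j}>2t$. Let $x^{(j)}$ be $x$ with block $B_j$ resampled. By \eqref{eq:pz}, $\Pr[x\in A,\ x^{(j)}\notin A]\ge c_0\Pr[A]$. Summing over heavy blocks gives
\begin{equation}\label{eq:sens}
\frac{c_0L}2\Pr[A]\le\sum_{j=1}^L\Pr\big[\one_A(x)\ne\one_A(x^{(j)})\big].
\end{equation}

To bound the right side, draw $x^{+1},x^{-1}\sim\mun$ independently. For $y\in\bits^L$ let $x(y)$ agree with $x^{y_j}$ on $B_j$. For uniform $y$, the pair $(x(y),x(y^{\oplus j}))$ is distributed as $(x,x^{(j)})$. Each term of $p$ involves at most $d$ blocks, so $p(x(y))$ has degree at most $d$ in $y$. Hence $\one_A(x(y))$ is a product of two degree-$d$ PTFs in $y$. By Fact~\ref{fact:kane} the right side of \eqref{eq:sens} is $O(L^{2/3})$, and so $\Pr[A]=O(L^{-1/3})$. Take $L=\Theta(\delta^{-3})$ and $\eta=L^{-d/2}/3$.
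\end{proof}

The next proposition is the core of the upper bound.

\begin{proposition}[Small top-level weight implies a small cover]\label{prop:cover}
For every $\delta\in(0,1/2]$ there are $\gamma=\Omega(\delta^{3d/2+1})$ and a family $\calH$ of functions $\R^n\to[0,1]$ with
\[
\log|\calH|=O\big(\delta^{-6d-3}(n^{d-1}+\log n)\big),
\]
such that every degree-$d$ selection function $g$ with $\W^{=d}[g]\le\gamma^2$ is within $L^1$-distance $17\delta$ of a member of $\calH$.
\end{proposition}

\begin{proof}
Take $D,\eta$ from Lemma~\ref{lem:anti}, and set $\gamma=\eta\delta$ and $k=\lceil\gamma^{-2}\rceil$. We assign a \emph{type} to each $g$ with $\W^{=d}[g]\le\gamma^2$ and show that functions of the same type are close. Then $\calH$ consists of one function of each type that occurs.

\medskip\noindent\textbf{Step 1: Defining the type.}
Write $p$ as in \eqref{eq:split}, let $J$ be given by Lemma~\ref{lem:anti}, and let $b=a^J$. After rescaling $p$, either $b=0$ or $\|b\|_2=1$. Let $U_J$ be the span of the $\chi_\alpha$ with $|\alpha|\le d-1$ and of the level-$d$ basis elements whose support meets $J$. Its dimension is at most $Q=O(Dn^{d-1})$. We have $p(\cdot,z)=b+s_z$ with $s_z\in U_J$.

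The average of $\one\{b+s_z\ge0\}$ over $k$ independent draws of $z$ has expected squared $L^2$-distance at most $1/k$ from $g$. We can therefore fix $s_1,\dots,s_k$ among the $s_z$ so that
\begin{equation}\label{eq:gbar}
F_i:=\one\{b+s_i\ge0\},\qquad\bar g:=\frac1k\sum_{i=1}^kF_i,\qquad\|g-\bar g\|_2\le\gamma.
\end{equation}
In particular, $\W^{=d}[\bar g]\le(2\gamma)^2$.

If $b=0$, let $\psi(t)=\one\{t\ge0\}$. Otherwise let $\psi$ clip its argument to $[-2/\gamma,2/\gamma]$. Put $t_i=\psi\circ s_i$. For each $J$ and each of the two choices of $\psi$, fix a $\gamma$-net as in Fact~\ref{fact:net}. The type of $g$ consists of $J$, the choice of $\psi$, and a net point within $\gamma$ of each $t_i$. Note that the type does not record $b$. The logarithm of the number of types is
\[
O\big(D\log(n+1)+kQ\log(1/\gamma)\big)=O\big(\delta^{-6d-3}(n^{d-1}+\log n)\big).
\]

\medskip\noindent\textbf{Step 2: Comparing two functions of the same type.}
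Let $g$ and $g'$ have the same type, and use primes for the objects attached to $g'$. Then $\|t_i-t_i'\|_1\le2\gamma$ for all $i$. If $b=b'=0$, then $t_i=F_i$ and $t'_i=F'_i$, so $\|g-g'\|_1\le4\gamma$ and we are done.

Suppose that $\|b\|_2=\|b'\|_2=1$. Let $E$ be the event that $|b|\le1/\gamma$ and $|b'|\le1/\gamma$, so $\Pr[E^c]\le2\gamma^2$. Put $P_i=b+t_i$ and $P_i'=b'+t_i'$. On $E$, either $P_i=b+s_i$, or these two numbers have the same sign and $|P_i|\ge1/\gamma>\eta$. The same is true for $P_i'$. Hence on $E$ we have $F_i=\one\{P_i\ge0\}$ and $F_i'=\one\{P_i'\ge0\}$, which gives
\[
|F_i-F_i'|\,|P_i|\le(F_i-F_i')(P_i-P_i')\le(F_i-F_i')(b-b')+|t_i-t_i'|.
\]
The difference $b-b'$ does not depend on $i$. Averaging over $i$ and integrating over $E$, we obtain
\begin{align*}
\frac1k\sum_i\E\big[\one_E|F_i-F_i'|\,|P_i|\big]
&\le\ip{\bar g-\bar g',\,b-b'}+\|b-b'\|_2\sqrt{\Pr[E^c]}+2\gamma\\
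&\le8\gamma+3\gamma+2\gamma=13\gamma .
\end{align*}
The bound $8\gamma$ holds because $b-b'$ lies in level $d$ and has norm at most $2$, while the level-$d$ part of $\bar g-\bar g'$ has norm at most $4\gamma$.

On $E$, the inequality $|P_i|\le\eta$ forces $|b+s_i|\le\eta$. By Lemma~\ref{lem:anti} this has probability at most $\delta$. Therefore
\[
\|\bar g-\bar g'\|_1\le\frac1k\sum_i\Pr[F_i\ne F_i']\le2\gamma^2+\delta+\frac{13\gamma}\eta\le15\delta.
\]
Together with \eqref{eq:gbar}, this gives $\|g-g'\|_1\le17\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}

The sample bound follows from the bounds on $\gamma$ and $|\calH|$.

In both cases of the theorem, $\calD$ has density at most $1/\tau$ relative to $\mun$. Let $v$ and $\Sigma$ be the mean and covariance of $\Phi$ under $\calD$. Orthonormality gives $\Sigma\preceq I/\tau$. Since $\Phi$ has $O(n^d)$ coordinates and the two sample sets are independent,
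\begin{equation}\label{eq:var}
\E[M]=|v|^2,\qquad\Var[M]=\frac{2v^{\top}\Sigma v}T+\frac{\mathrm{tr}(\Sigma^2)}{T^2}\le\frac{2|v|^2}{\tau T}+\frac{O(n^d)}{\tau^2T^2}.
\end{equation}
By Chebyshev's inequality, with probability at least $0.95$ the first step of the test outputs ``truncated'' if $|v|\ge\gamma$, and does not do so if $v=0$. By Hoeffding's inequality and a union bound, with probability at least $0.95$ all frequencies in the second step are within $\eps/4$ of their expectations.

\paragraph{Case 1: $\calD=\mun$.} Here $v=0$, and neither step outputs ``truncated'' when the two events above occur.

\paragraph{Case 2: $\calD=\mun|_g$ and $\W^{=d}[g]>\gamma^2$.} Here $|v|^2=\W^{=d}[g]/\vol(g)^2>\gamma^2$, so the first step succeeds.

\paragraph{Case 3: $\calD=\mun|_g$ and $\W^{=d}[g]\le\gamma^2$.} Choose $f\in\calH$ with $\|g-f\|_1\le17\delta$, and let $A=A_f$. Then
\begin{align*}
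\vol(g)\big(\calD(A)-\mun(A)\big)&=\ip{g,\one_A-\mun(A)}\ge\ip{f,\one_A-\mun(A)}-17\delta\\
&=\tfrac12\|f-\E[f]\|_1-17\delta\ge\tfrac12\|g-\vol(g)\|_1-34\delta.
\end{align*}
By \eqref{eq:tv}, $\calD(A)-\mun(A)\ge\eps-34\delta/\tau=0.66\eps$. This exceeds $\eps/3+\eps/4$, so the second step succeeds. \qed

\begin{remark}\label{rem:d1}
For $d=1$ the second step is unnecessary. If $g$ is not constant, we may write $p=a(x)-\theta_z$ with $\|a\|_2=1$ and $\E[a]=0$. Let $F_z=\one\{a\ge\theta_z\}$ and $m_z=\E[F_z]$. By \eqref{eq:pz},
\[
\ip{F_z,a}=\ip{F_z-m_z,\,a-\theta_z}\ge\min\{m_z,1-m_z\}\,\|a-\theta_z\|_1\ge\tfrac{c_0}4\|F_z-m_z\|_1.
\]
Averaging over $z$ and using \eqref{eq:tv} gives $|v|\ge c_0\eps/2$. So the first step alone, run with $\gamma=c_0\eps/2$, succeeds with $O(\sqrt n/(\tau\eps^2))$ samples.
\end{remark}

\section{An $\Omega(n^{d-1})$-Sample Lower Bound with One Hidden Bit}

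\begin{theorem}\label{thm:lb}
Fix $d\ge2$. Suppose that an algorithm with sample access to $\calD$ has the following guarantees, each with probability at least $2/3$.
\begin{enumerate}
\item If $\calD=\calU$, it outputs ``un-truncated.''
\item If $\calD=\calU|_g$, where $g$ is a degree-$d$ selection function with one uniform hidden bit, $\vol(g)\ge0.7$ and $\dtv(\calU,\calD)\ge0.16$, it outputs ``truncated.''
\end{enumerate}
Then it uses $\Omega(n^{d-1})$ samples.
\end{theorem}

Let $k=d-1$, let $\ell$ be the largest power of two with $k\ell\le n$, and let $N=\ell^k=\Theta(n^{d-1})$. We assume that $\ell$ is large in terms of $d$. In this section $C$ and $c$ denote positive absolute constants whose values may change.

Let $Z\sim N(0,1)$ and define $\theta\approx0.674$ by $\Pr[|Z|\le\theta]=1/2$. Let $u(t)=1$ if $|t|\le\theta$ and $u(t)=-1$ otherwise. The hard instances are drawn as follows.

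\begin{center}
\fbox{\parbox{0.93\textwidth}{
\begin{enumerate}
\item Split the first $k\ell$ coordinates of $x$ into blocks $x^1,\dots,x^k\in\bits^\ell$. Define the unit vector $\phi(x)=x^1\otimes\dots\otimes x^k/\sqrt N$.
\item Draw $G\sim N(0,I_N)$ and set $q_G(x)=\ip{G,\phi(x)}$.
\item Use the rule $\theta+z\,q_G(x)\ge0$, where $z\in\bits$ is uniform. Its selection function is
\[
g_G(x)=\frac{3+u(q_G(x))}4 .
\]
\end{enumerate}}}
\end{center}

\subsection{Useful Preliminaries}

The first fact is the dual form \cite{BG99} of Talagrand's Gaussian transportation inequality \cite{Tal96}.

\begin{fact}\label{fact:t2}
If $X$ is a standard Gaussian vector and $f$ is bounded and continuous, then
\[
\log\E[e^{f(X)}]\le\E\Big[\sup_Y\big\{f(X+Y)-|Y|^2/2\big\}\Big].
\]
\end{fact}

\begin{fact}[Esseen \cite{Ess66}]\label{fact:esseen}
For a real random variable $S$ and any $r>0$,
\[
\sup_{a\in\R}\Pr[|S-a|\le1/r]\le\frac Cr\int_{-r}^r\big|\E[e^{itS}]\big|\,dt.
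\]
\end{fact}

We now study two-dimensional Rademacher sums. For $w=(w_1,\dots,w_\ell)\in(\R^2)^\ell$, for uniform $s\in\bits^\ell$, and for $\xi\in\R^2$, define
\[
S(w)=(S_1,S_2)=\frac1{\sqrt\ell}\sum_js_jw_j,\qquad\omega_j=\frac{\ip{\xi,w_j}}{\sqrt\ell},\qquad\calE_w(\xi)=\sum_j\sin^2\omega_j .
\]
The characteristic function of $S(w)$ is $\prod_j\cos\omega_j$, whose absolute value is at most $e^{-\calE_w(\xi)/2}$.

\begin{lemma}\label{lem:good}
There are absolute constants $c_1,c_2>0$ with the following property. Call $w$ \emph{good} if
\[
\calE_w(\xi)\ge c_1\min\{|\xi|^2,\ell\}\qquad\text{whenever }1\le|\xi|\le N^2,
\]
and \emph{bad} otherwise. A standard Gaussian $w$ is bad with probability at most $e^{-c_2\ell}$.
\end{lemma}

\begin{proof}
There is an absolute $c>0$ such that $\Pr[\sin^2(\sigma Z)\ge c\min\{\sigma^2,1\}]\ge1/2$ for all $\sigma>0$. For $\sigma\le1$, consider the event $0.1\le|Z|\le1.5$. For $\sigma\ge1$, use that $\sigma Z$ modulo $\pi$ has uniformly bounded density.

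For fixed $\xi$, the $\omega_j$ are independent $N(0,|\xi|^2/\ell)$ variables. By Hoeffding's inequality, $\calE_w(\xi)\ge(c/4)\min\{|\xi|^2,\ell\}$ except with probability $e^{-\ell/8}$. Take a union bound over a net of the annulus $1\le|\xi|\le N^2$ with small constant mesh, which has $O(N^4)$ points.

The function $\xi\mapsto\sqrt{\calE_w(\xi)}$ is $(|w|/\sqrt\ell)$-Lipschitz, and $|w|\le2\sqrt\ell$ except with probability $(2/e)^{\ell}$. Since $\min\{|\xi|^2,\ell\}\ge1$ on the annulus, the bound extends from the net to the whole annulus with $c_1=c/16$.
\end{proof}

Next we smooth $u$. Fix an even Schwartz function $V$ whose Fourier transform $\widehat V$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. For $r\ge1$ let $u_r$ be the convolution of $u$ with $t\mapsto rV(rt)$. Then $u_r$ is even, and
\begin{equation}\label{eq:ur}
\|u_r\|_\infty\le C,\qquad\|u_r'\|_\infty\le Cr,\qquad|u(t)-u_r(t)|\le C\big(1+r\,\mathrm{dist}(t,\{\pm\theta\})\big)^{-2}.
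\end{equation}
Fourier inversion gives $u_r(t)=\int e^{i\xi t}\,d\lambda_r(\xi)$, where $\lambda_r$ consists of an atom of mass $-1$ at the origin and the density
\[
\frac{2\sin(\theta\xi)}{\pi\xi}\,\widehat V(\xi/r).
\]
This density is supported on $[-2r,2r]$ and has absolute value at most $1$.

For bounded $f$ let $\kappa_f(w)=\E_s[f(S_1)f(S_2)]$. Then
\begin{equation}\label{eq:fourier}
\kappa_{u_r}(w)=\int_{\R^2}\prod_j\cos\omega_j\;d(\lambda_r\otimes\lambda_r)(\xi).
\end{equation}
Set $R=\ell^{1/4}$, $\wt u=u_R$, $\kappa=\kappa_u$ and $\wt\kappa=\kappa_{\wt u}$.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_1$ such that for all $w,v\in\R^{2\ell}$:
\begin{enumerate}
\item[(a)] $\kappa(w)\le\wt\kappa(w)+O(N^{-2})+C_1\one\{w\text{ bad}\}$;
\item[(b)] $\wt\kappa(w+v)\le\wt\kappa(w)+\ip{\nabla\wt\kappa(w),v}+C_1|v|^2/\ell+C_1R^2\,\one\{w\text{ bad}\}$.
\end{enumerate}
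\end{lemma}

\begin{proof}
(a) Both $\kappa$ and $\wt\kappa$ are bounded by an absolute constant, so assume that $w$ is good. Let $r=N^2/3$. For $i=1,2$, goodness bounds the integral of $|\E[e^{itS_i}]|$ over $[-r,r]$ by $C+2re^{-c_1\ell/2}=O(1)$. By Fact~\ref{fact:esseen}, $S_i$ lies in any given interval of length $1/r$ with probability $O(1/r)$. Summing the last bound of \eqref{eq:ur} over such intervals gives $\E|u(S_i)-u_r(S_i)|=O(1/r)$. Hence $|\kappa(w)-\kappa_{u_r}(w)|=O(N^{-2})$.

The measure $\lambda_r\otimes\lambda_r-\lambda_R\otimes\lambda_R$ vanishes on $[-R,R]^2$, is supported in $|\xi|\le N^2$, and has total variation $O(N^4)$. By \eqref{eq:fourier} and goodness,
\[
|\kappa_{u_r}(w)-\wt\kappa(w)|=O(N^4e^{-c_1R^2/2})=O(N^{-2}).
\]

(b) Suppose first that $w$ is bad. By \eqref{eq:ur} and the identity $\E_s|S(v)|^2=|v|^2/\ell$, we have $|\ip{\nabla\wt\kappa(w),v}|\le CR|v|/\sqrt\ell$. This is at most $CR^2+|v|^2/\ell$, and the claim follows because $\wt\kappa$ is bounded.

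For good $w$ we differentiate \eqref{eq:fourier}. Let $\zeta_j=\ip{\xi,v_j}/\sqrt\ell$, so that $|\zeta|\le|\xi||v|/\sqrt\ell$. The first two derivatives of $\prod_j\cos\omega_j$ in direction $v$ are
\[
-\sum_j\zeta_j\sin\omega_j\prod_{i\ne j}\cos\omega_i
\qquad\text{and}\qquad
-|\zeta|^2\prod_j\cos\omega_j+\sum_{i\ne j}\zeta_i\zeta_j\sin\omega_i\sin\omega_j\prod_{l\ne i,j}\cos\omega_l .
\]
Write $\calE=\sum_j\sin^2\omega_j$. A product of all but at most two of the cosines has absolute value at most $e^{1-\calE/2}$. By Cauchy--Schwarz, the two derivatives are at most $|\zeta|\sqrt{\calE}\,e^{1-\calE/2}$ and $|\zeta|^2(1+\calE)e^{1-\calE/2}$ in absolute value. These are at most $C|\zeta|e^{-\calE/4}$ and $C|\zeta|^2e^{-\calE/4}$ respectively.

Let $w'$ satisfy $|w'-w|\le\sqrt{c_1\ell}/2$. The measure $\lambda_R\otimes\lambda_R$ is supported in $|\xi|\le3R\le\sqrt\ell$. For such $\xi$ with $|\xi|\ge1$,
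\[
\sqrt{\calE_{w'}(\xi)}\ge\sqrt{\calE_w(\xi)}-|\xi|\,|w'-w|/\sqrt\ell\ge\sqrt{c_1}\,|\xi|/2 .
\]
The integral of $(1+|\xi|^2)e^{-c_1|\xi|^2/16}$ against $|\lambda_R|\otimes|\lambda_R|$ is bounded by an absolute constant. Therefore
\[
|\partial_v\wt\kappa(w')|\le C|v|/\sqrt\ell\qquad\text{and}\qquad|\partial_v^2\wt\kappa(w')|\le C|v|^2/\ell .
\]
If $|v|\le\sqrt{c_1\ell}/2$, Taylor's theorem proves (b). For larger $v$,
\[
\wt\kappa(w+v)-\wt\kappa(w)-\ip{\nabla\wt\kappa(w),v}\le C+C|v|/\sqrt\ell\le C_1|v|^2/\ell.\qedhere
\]
\end{proof}

Finally, for independent $x,x'\sim\calU$, let $\rho=\ip{\phi(x),\phi(x')}=\prod_{i=1}^k\ip{x^i,x'^i}/\ell$. Then
\begin{equation}\label{eq:rho}
\E[\rho^2]=1/N,\qquad\E[\rho^4]\le3^k/N^2,\qquad\Pr[|\rho|>1/2]\le2e^{-\ell/8}.
\end{equation}
Given $x$ and $x'$, the values $q_G(x)$ and $q_G(x')$ are $\rho$-correlated standard Gaussians. If $(Z,Z')$ is such a pair and $f$ has coefficients $f_j$ in the orthonormal Hermite basis, then \cite[Chapter~11]{OD14}
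\begin{equation}\label{eq:hermite}
\E[f(Z)f(Z')]=\sum_jf_j^2\rho^j,\qquad\rho\,\E[f'(Z)f'(Z')]=\sum_jjf_j^2\rho^j ,
\end{equation}
where the second identity is for smooth $f$ with bounded derivative.

\subsection{Proof of Theorem~\ref{thm:lb}}

We first prove indistinguishability for labelled samples.

\begin{proposition}\label{prop:labels}
There is $c_d>0$ such that the following holds for $m\le c_dN$. Draw $G$ once, and draw $m$ independent points $x\sim\calU$, each labelled by $u(q_G(x))$. The resulting sample is within total variation distance $0.1$ of $m$ independent uniform points with independent uniform labels.
\end{proposition}

Let $X=(G,G')$ consist of two independent copies of $G$, and define
\[
K(X)=\E_x\big[u(q_G(x))\,u(q_{G'}(x))\big],\qquad\wt K(X)=\E_x\big[\wt u(q_G(x))\,\wt u(q_{G'}(x))\big].
\]
Given $G$, one labelled point $(x,b)$ has likelihood ratio $1+b\,u(q_G(x))$. The $\chi^2$-divergence between the two distributions in Proposition~\ref{prop:labels} therefore satisfies
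\begin{equation}\label{eq:chi}
1+\chi^2=\E\big[(1+K)^m\big]\le\E\big[e^{mK}\big].
\end{equation}

To apply Lemma~\ref{lem:smooth}, we separate the first block. Let $y=(x^2,\dots,x^k)$ and $N'=N/\ell$, and let $\psi(y)=x^2\otimes\dots\otimes x^k/\sqrt{N'}$. (For $k=1$ this is the scalar $1$.) View $G$ and $G'$ as $\ell\times N'$ matrices, and put $X_y=(G\psi(y),G'\psi(y))\in(\R^2)^\ell$. For each $y$ this is a standard Gaussian vector, and $(q_G(x),q_{G'}(x))=S(X_y)$ with $s=x^1$. Hence $K(X)=\E_y[\kappa(X_y)]$ and $\wt K(X)=\E_y[\wt\kappa(X_y)]$.

Let $\beta(X)=\Pr_y[X_y\text{ is bad}]$. The map $X\mapsto X_y$ is linear, and $\E_y|Y_y|^2=|Y|^2/N'$ for every $Y\in\R^{2N}$. Averaging Lemma~\ref{lem:smooth} over $y$ gives
\begin{align}
K(X)&\le\wt K(X)+O(N^{-2})+C_1\beta(X),\label{eq:Ka}\\
\wt K(X+Y)&\le\wt K(X)+\ip{\nabla\wt K(X),Y}+C_1|Y|^2/N+C_1R^2\beta(X).\label{eq:Kb}
\end{align}

\begin{claim}\label{claim:bad}
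If $m\le c_2N/(4C_1)$, then $\E[e^{2C_1m\beta}]=1+o(1)$.
\end{claim}

\begin{proof}
Since $\ell$ is a power of two, there is an $\ell\times\ell$ Hadamard matrix. Given $y$, multiply each of its $k-1$ blocks coordinatewise by a row of this matrix, in all $N'$ possible ways. The resulting points $y'$ have orthonormal vectors $\psi(y')$, so the corresponding $X_{y'}$ are independent. Each $y'$ is uniform when $y$ is. Thus $\beta(X)$ is the expectation over $y$ of the fraction of these $N'$ vectors that are bad. By Jensen's inequality and Lemma~\ref{lem:good},
\[
\E[e^{2C_1m\beta}]\le\big(1+e^{-c_2\ell}e^{2C_1m/N'}\big)^{N'}\le\exp\big(N'e^{-c_2\ell/2}\big)=1+o(1).\qedhere
\]
\end{proof}

\begin{claim}\label{claim:main}
If $m\le N/(8C_1)$, then $\log\E[e^{2m\wt K}]\le O(m^2/N^2)+o(1)$.
\end{claim}

\begin{proof}
Apply Fact~\ref{fact:t2} to $f=2m\wt K$ and use \eqref{eq:Kb}. We have $2mC_1/N\le1/4$, and
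\[
\sup_Y\big\{2m\ip{\nabla\wt K,Y}-|Y|^2/4\big\}=4m^2|\nabla\wt K|^2 .
\]
Consequently,
\begin{equation}\label{eq:mgf}
\log\E[e^{2m\wt K}]\le2m\E[\wt K]+4m^2\E|\nabla\wt K|^2+2mC_1R^2e^{-c_2\ell}.
\end{equation}

Let $f_j$ be the Hermite coefficients of $\wt u$. They vanish for odd $j$, and $\sum_jf_j^2\le C$. We have $\E[u(Z)]=0$, and the Fourier transform of $u-\wt u$ is bounded and vanishes on $[-R,R]$. Plancherel's identity then gives $|f_0|=O(e^{-R^2/2})$. Since $\E[\wt K]=f_0^2$, the first and third terms of \eqref{eq:mgf} are $o(1)$.

For the second term, $\nabla_G\wt K=\E_x[\wt u'(q_G(x))\,\wt u(q_{G'}(x))\,\phi(x)]$, and symmetrically for $G'$. By independence of $G$ and $G'$, together with \eqref{eq:hermite},
\[
\E|\nabla\wt K|^2=2\,\E_{x,x'}\Big[\Big(\sum_{j\ge2}jf_j^2\rho^j\Big)\Big(f_0^2+\sum_{j\ge2}f_j^2\rho^j\Big)\Big].
\]
The integrand is at most $C\rho^2(f_0^2+\rho^2)$ when $|\rho|\le1/2$. It is always at most $CR^2$, by \eqref{eq:ur} and \eqref{eq:hermite}. Now \eqref{eq:rho} gives $\E|\nabla\wt K|^2=O(N^{-2})$.
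\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
By \eqref{eq:chi}, \eqref{eq:Ka}, Cauchy--Schwarz, and Claims~\ref{claim:bad} and~\ref{claim:main},
\[
1+\chi^2\le e^{O(m/N^2)}\,\E[e^{2m\wt K}]^{1/2}\,\E[e^{2C_1m\beta}]^{1/2}\le\exp\big(O(c_d^2)+o(1)\big).
\]
Total variation distance is at most $\sqrt{\chi^2}/2$, so a small enough $c_d$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We first check that the instances satisfy the promise. By \eqref{eq:hermite} and \eqref{eq:rho}, the random variable $\E_x[u(q_G(x))]$ has mean zero and variance at most $\E[\rho^2]=1/N$. So with probability $1-o(1)$, the set $\{|q_G|\le\theta\}$ has measure $1/2\pm o(1)$. The function $g_G$ equals $1$ on this set and $1/2$ elsewhere. It follows that $\vol(g_G)=3/4\pm o(1)$ and $\dtv(\calU,\calU|_{g_G})=1/6\pm o(1)$.

Suppose that an algorithm as in the theorem uses at most $m=\lfloor c_dN/4\rfloor$ samples. Given $4m$ labelled points, keep each $(x,b)$ independently with probability $(3+b)/4$, and run the algorithm on the first $m$ points kept. At least $m$ points are kept, except with probability $e^{-m/2}$.

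If the labels are uniform, the kept points are independent samples from $\calU$. If the labels are $u(q_G(x))$, then given $G$ they are independent samples from $\calU|_{g_G}$. We therefore distinguish the two labelled distributions with advantage at least $1/3-o(1)$, contradicting Proposition~\ref{prop:labels}.
\end{proof}

\section{Computational Hardness at Degree Two}

For $S\subseteq[n]$ let $\chi_S(x)=\prod_{i\in S}x_i$. In the \emph{noisy $k$-parity problem} we receive independent pairs $(x,b)$ with $x\sim\calU$ and must distinguish two cases. In the first, $b$ is an independent uniform bit. In the second, $b$ is $\chi_S(x)$ flipped with probability $1/4$, for a fixed unknown set $S$ with $1\le|S|\le k$. For $k=n$ this is the decision version of learning parity with noise, which is widely conjectured to require superpolynomial time \cite{BFKL93}.

\begin{theorem}\label{thm:lpn}
Let $2\le k\le n$ and $h=\lceil\log_2k\rceil$. Suppose that a time-$t$ algorithm distinguishes $\calU$ from every degree-$2$ hidden truncation with $h+1$ uniform hidden bits, volume at least $1/2$, and distance at least $1/(10k)$. Then the noisy $k$-parity problem can be solved in expected time $O(nt)$, with the same success probability.
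\end{theorem}

\begin{proof}
Given $S$, define
\[
A(x)=\sum_{i\in S}\frac{1-x_i}2,\qquad B(z)=\sum_{j=1}^h2^{j-1}(1-z_j),\qquad p(x,z)=\frac12+z_0\big(A(x)-B(z)\big).
\]
The value $B(z)$ is uniform on $\{0,2,\dots,2^{h+1}-2\}$, a set that contains every even integer in $[0,k]$. A point survives with probability $1$ if $A(x)=B(z)$, and with probability $1/2$ otherwise. Since $A(x)$ is even exactly when $\chi_S(x)=1$,
\[
g(x)=\tfrac12+2^{-h-2}\big(1+\chi_S(x)\big).
\]
Hence $\vol(g)\ge1/2$, and $\calU|_g$ has density $1+\lambda\chi_S$ with $\lambda=1/(2^{h+1}+1)$. Its distance from $\calU$ is $\lambda/2\ge1/(10k)$.

We simulate one sample as follows. With probability $2\lambda$, draw pairs until one has $b=1$, and output its $x$. Otherwise output a fresh uniform point. With uniform labels the output is uniform. With noisy parity labels, $x$ conditioned on $b=1$ has density $1+\chi_S/2$, so the output has density $1+\lambda\chi_S$. Running the given algorithm on these samples solves the problem.
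\end{proof}

Taking $k=n$ proves Theorem~\ref{thm:lpn-inf}. By Theorem~\ref{thm:ub}, the same detection problem can be solved with $n\cdot\mathrm{poly}(1/\eps)$ samples when running time is unrestricted.

\begin{thebibliography}{CFH+26}
\small
\bibitem[AB00]{AB00} B. C. Arnold and R. J. Beaver. Hidden truncation models. \emph{Sankhy\=a A} 62, 2000.
\bibitem[Azz85]{Azz85} A. Azzalini. A class of distributions which includes the normal ones. \emph{Scand. J. Statist.} 12, 1985.
\bibitem[BCG17]{BCG17} S. Bobkov, G. Chistyakov and F. G\"otze. Second-order concentration on the sphere. \emph{Commun. Contemp. Math.} 19, 2017.
\bibitem[BFKL93]{BFKL93} A. Blum, M. Furst, M. Kearns and R. Lipton. Cryptographic primitives based on hard learning problems. \emph{CRYPTO}, 1993.
\bibitem[BG99]{BG99} S. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
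\bibitem[CFH+26]{CFHPS26} X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.
\bibitem[Cho61]{Cho61} C. K. Chow. On the characterization of threshold functions. \emph{Symposium on Switching Circuit Theory and Logical Design}, 1961.
\bibitem[DK19]{DK19} I. Diakonikolas and D. M. Kane. Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). \emph{STOC}, 2019. arXiv:1811.03491.
\bibitem[DLNS24]{DLNS24} A. De, H. Li, S. Nadimpalli and R. A. Servedio. Detecting low-degree truncation. \emph{STOC}, 2024. arXiv:2402.08133.
\bibitem[DNS23]{DNS23} A. De, S. Nadimpalli and R. A. Servedio. Testing convex truncation. \emph{SODA}, 2023. Full version on arXiv.
\bibitem[Ess66]{Ess66} C.-G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete} 5, 1966.
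\bibitem[Hau92]{Hau92} D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. \emph{Inform. Comput.} 100, 1992.
\bibitem[Hec79]{Hec79} J. J. Heckman. Sample selection bias as a specification error. \emph{Econometrica} 47, 1979.
\bibitem[HN23]{HN23} W. He and S. Nadimpalli. Testing junta truncation. arXiv:2308.13992, 2023.
\bibitem[Kan14]{Kan14} D. M. Kane. The correct exponent for the Gotsman--Linial conjecture. \emph{Comput. Complexity} 23, 2014.
\bibitem[KKMS08]{KKMS08} A. Kalai, A. Klivans, Y. Mansour and R. A. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.} 37, 2008.
\bibitem[LMZ25]{LMZ25} J. H. Lee, A. Mehrotra and M. Zampetakis. Smoothed analysis of learning from positive samples. arXiv:2504.10428, 2025.
\bibitem[MNV16]{MNV16} R. Meka, O. Nguyen and V. Vu. Anti-concentration for polynomials of independent random variables. \emph{Theory Comput.} 12, 2016.
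\bibitem[O'D14]{OD14} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[RV13]{RV13} A. Razborov and E. Viola. Real advantage. \emph{ACM Trans. Comput. Theory} 5, 2013.
\bibitem[Tal96]{Tal96} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem[VW26]{VW26} A. V\'ari-Kakas and M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.
\end{thebibliography}

\appendix
\section{Proofs of the Two Observations}\label{app}

\begin{proof}[Proof of Observation~\ref{obs:vc}]
Let $\mathcal P$ be the background, let $\calD=\mathcal P|_g$, and let $A_z=\{x:p(x,z)\ge0\}$. By \eqref{eq:tv}, which holds for any background,
\[
\E_z\big[\calD(A_z)-\mathcal P(A_z)\big]=\frac{\Var_{\mathcal P}[g]}{\vol(g)}\ge\frac{\|g-\vol(g)\|_1^2}{\vol(g)}\ge4\tau\eps^2 .
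\]
So the probability of some degree-$d$ PTF changes by at least $4\tau\eps^2$. These PTFs have VC dimension $O(n^d)$. Hence $O(n^d/(\tau^2\eps^4))$ samples estimate all of their probabilities to within $\tau\eps^2$, which is enough to see the change.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:vol}]
Let $z$ be uniform on a set $A\subseteq\bits^j$ of size $2^{j-1}$, and let $p(x,z)=\sum_{i\le j}x_iz_i-j$. A point survives exactly when its first $j$ coordinates equal $z$. The volume is $2^{-j}$. In the observed distribution the first $j$ coordinates are uniform on $A$ and the others are independent uniform bits, so the distance from $\calU$ is $1/2$.

Now choose $A$ at random. Conditioned on the samples having distinct length-$j$ prefixes, they have the same distribution under both hypotheses. Among $m$ samples a prefix repeats with probability $O(m^2/2^j)$, so $m=\Omega(2^{j/2})$ is necessary.
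\end{proof}

\end{document}
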